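\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theo}{Theorem}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\post}{\hat\rho_\lambda}

\title{On the rank of the Gibbs posterior\\ in a low-rank matrix single index model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai (2022) estimates a low-rank matrix single index model with a prior whose squared eigenvalues are Dirichlet distributed. Every draw from the resulting Gibbs posterior has full rank. We determine the size of its superfluous eigenvalues for a Gaussian design of growing dimension $d$. At every temperature above the Bayesian one they are of order $n^{-1/2}$, although the noise level is $\sqrt{d/n}$, and their rescaled squares converge to the jumps of a gamma process. The threshold is sharp. The sum of their squares is of order $1/n$ above the Bayesian temperature and, in explicit ranges of $n$, of order $d/n$ at it and $\min(1,d^2/n)$ below it. In the last case the prediction risk gains nothing from the low rank.
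\end{abstract}

\section{Introduction}

We observe $n$ independent copies $(X_i,Y_i)$ of a covariate $X\in\mathbb R^{d\times d}$ and a real response $Y$ related by
\begin{equation}\label{model}
Y=f^\star(\langle X,B^\star\rangle)+\epsilon ,
\end{equation}
with $\langle X,B\rangle=\tr(XB)$. Both the link $f^\star$ and the symmetric matrix $B^\star$ are unknown. The matrix has a small rank $r$ and satisfies $\|B^\star\|_F=1$. Models of this form are used for brain connectivity data \cite{weaver}, and the low-rank case is studied in \cite{fan,mai}.

The estimator of Mai \cite{mai} is a draw $(\hat B,\hat f)$ from a Gibbs posterior with inverse temperature $\lambda$. Under its prior, the squared eigenvalues of the matrix follow the Dirichlet distribution with parameters $1/d,\dots,1/d$. This prior is meant to favour low rank, but it charges only matrices of rank $d$. In what sense does $\hat B$ have rank $r$? Write $\hat\gamma_1\ge\dots\ge\hat\gamma_d$ for the squared eigenvalues of $\hat B$, and put
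\[
T_k=\sum_{j>k}\hat\gamma_j=\min_{\operatorname{rank}(A)\le k}\|\hat B-A\|_F^2 .
\]
The question is how large $T_r$ is, and how it is shared among the eigenvalues.

Risk bounds and contraction rates for low-rank priors are available in \cite{mai,maialquier,han,wangyang}. They control $T_r$ only through the inequality $T_r\le\|\hat B-B^\star\|_F^2$, which cannot lead below the estimation rate $d/n$. We find that the answer depends on the temperature in a discontinuous way. For a Gaussian design, noise variance $\sigma^2$ and $\lambda=\kappa n$, under the growth conditions of Section \ref{sec:main},
\[
nT_r\asymp
\begin{cases}
1 & \text{if } 2\kappa\sigma^2<1,\\
d & \text{if } 2\kappa\sigma^2=1,\\
\min(n,d^2) & \text{if } 2\kappa\sigma^2>1.
\end{cases}
\]
The first case contains the tuning of \cite{mai}. There we identify, in total variation, the joint posterior law of all $d-r$ superfluous eigenvalues, as soon as $n\gg d\log^3n$. The second case is the ordinary Bayesian posterior. In the third case the excess risk is of order $\min(1,d^2/n)$, so understating the noise variance by any fixed factor destroys the adaptation to the rank.

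The closest result in spirit is that of Rousseau and Mengersen \cite{rousseau}. They show that a Dirichlet prior empties the extra components of an overfitted mixture. Their dimension is fixed, and their threshold concerns the Dirichlet parameter. Posterior results on the rank of a large matrix, such as \cite{gaozhou}, use priors which put mass on matrices of exactly low rank. For a Dirichlet process factor model, the absence of overfitted rank is left as a conjecture in \cite{bb}. It is well known that tempered posteriors contract under a prior mass condition alone \cite{catoni,bpy}, and that too large a value of $\lambda$ can cause inconsistency under misspecification \cite{grunwald}. We know of no earlier limit law for the superfluous eigenvalues under a continuous shrinkage prior in growing dimension.

Our approach is to integrate over the superfluous eigenvectors, with the link and the leading part of the matrix held fixed. This produces a spherical integral of a Gaussian matrix. We treat it by the second moment method, as is done for the detection of weak spikes in \cite{mrz,perry}; see also \cite{omh}. The localization arguments follow \cite{ggv}. The statements are in Section \ref{sec:main} and the proofs in Section \ref{sec:proofs}.

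\section{Main result}\label{sec:main}

\subsection{Method}

Let $\psi_1=1$, $\psi_{2j}(x)=\cos(\pi jx)$ and $\psi_{2j+1}(x)=\sin(\pi jx)$. Among the dictionaries allowed in \cite{mai} we take $\varphi_j=\psi_j/j$, and we set
\[
\mathcal F(C)=\Big\{\sum_{j\ge1}\beta_j\varphi_j:\ \sum_{j\ge1}j|\beta_j|\le C\Big\}.
\]
These functions are periodic on $\mathbb R$. They and their first two derivatives are uniformly bounded. We write $\|\cdot\|_2$ for the norm of $L_2(\mathcal N(0,1))$. The following assumptions are in force throughout.

\medskip
\noindent\textbf{Assumption $\mathbf G$.} The entries of $X$ are independent $\mathcal N(0,1)$ variables. The noise $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, and $\sigma>0$ is fixed.

\medskip
\noindent\textbf{Assumption $\mathbf S$.} The link $f^\star\in\mathcal F(C)$ is fixed and not constant. The matrix $B^\star$ is positive semidefinite, has fixed rank $r$ and unit Frobenius norm, and its nonzero eigenvalues are at least a fixed $b>0$.

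\medskip
\noindent\textbf{Assumption $\mathbf D$.} As $n\to\infty$, we have $d\to\infty$ and $d\log^3n=o(n)$.

\medskip
The Gaussian design replaces the bounded design of \cite{mai}, under which $B^\star$ need not be identifiable. We take $B^\star$ positive semidefinite because the prior produces only such matrices.

Under the prior $\pi$, the matrix and the link are independent. As in \cite{mai},
\[
B=V\diag(\gamma_1^{1/2},\dots,\gamma_d^{1/2})V^\top,\qquad \gamma\sim\mathrm{Dir}(1/d,\dots,1/d),
\]
where $V$ is an independent Haar orthogonal matrix. The prior on the link is that of Alquier and Biau \cite{alquierbiau}. One picks $M\in\{1,\dots,n\}$ with probability proportional to $10^{-M}$, and then $f=\sum_{j\le M}\beta_j\varphi_j$ with $\beta$ uniform on $\{\sum_{j\le M}j|\beta_j|\le C+1\}$.

Let $r_n(B,f)=n^{-1}\sum_i(Y_i-f(\langle X_i,B\rangle))^2$. For a fixed $\kappa>0$ and $\lambda=\kappa n$, the Gibbs posterior is
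\[
\dd\post(B,f)\propto\exp[-\lambda r_n(B,f)]\,\dd\pi(B,f).
\]
The excess risk is $\cR(B,f)=\E[f(\langle X,B\rangle)-f^\star(\langle X,B^\star\rangle)]^2$. Our results are governed by
\[
I=\|f^{\star\prime}\|_2^2,\qquad \theta=\kappa(1-2\kappa\sigma^2)I .
\]
The ordinary posterior has $\theta=0$. The value of $\lambda$ prescribed in \cite{mai} has $\kappa<1/(16\sigma^2)$, hence $\theta>0$.

\subsection{Theoretical results}

We say that an event holds \emph{with posterior probability tending to one} if its $\post$-probability tends to one in probability over the data. The letters $c$ and $\Xi$ denote positive constants which depend only on $f^\star,C,\sigma,\kappa,r,b$ and may change from line to line.

\begin{theo}\label{thm:warm}
Assume that $2\kappa\sigma^2<1$. Let $\Gamma_d$ be the law of the decreasing rearrangement of $d-r$ independent gamma variables with shape $1/d$ and rate $\theta$. Then
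\[
\big\|\post\big((n\hat\gamma_{r+1},\dots,n\hat\gamma_d)\in\cdot\,\big)-\Gamma_d\big\|_{\mathrm{TV}}\longrightarrow0
\quad\text{in probability.}
\]
\end{theo}

A posterior draw is therefore at distance of order $n^{-1/2}$ from the matrices of rank $r$, with no factor $d$ and no logarithm. The limit does not depend on the data, and it involves the unknown link only through $I$.

The constant $\theta$ can be read as follows. A superfluous part of squared norm $s/n$ costs $\kappa Is$ in the exponent of the Gibbs weight. Averaging its correlation with the noise over its eigenvectors gives back $2\kappa^2\sigma^2Is$. The net factor $e^{-\theta s}$ is conjugate to the prior, because the Dirichlet distribution sits on the \emph{squared} eigenvalues. The next theorem shows what happens when this factor no longer decays.

\begin{theo}\label{thm:cold}
\begin{enumerate}
\item[(a)] Assume that $2\kappa\sigma^2=1$ and $n\ge d^9$. Then
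\[
\lim_{L\to\infty}\limsup_{n\to\infty}\E\,\post\big(nT_r\notin[d/L,Ld]\big)=0 .
\]
\item[(b)] Assume that $2\kappa\sigma^2>1$ and $n\le d^9$, and put $D=\min(n,d^2)$. There are $c,\Xi>0$ such that, with $k=\lfloor cD/(d\log n)\rfloor$ and with posterior probability tending to one,
\[
\frac{cD}{n}\le T_k\le T_r\le\frac{\Xi D}{n}
\qquad\text{and}\qquad
\frac{cD}{n}\le\cR(\hat B,\hat f)\le\frac{\Xi D}{n}.
\]
\end{enumerate}
\end{theo}

In part (b) we have $k\to\infty$, so the superfluous mass is spread over a growing number of eigenvalues. The posterior is then inconsistent whenever $n=O(d^2)$. In contrast, for $2\kappa\sigma^2<1$ its excess risk is at most $\Xi(d+n^{1/5})\log n/n$, by Lemma \ref{lem:local}. The exponent $9$ comes from the proofs and has not been optimized. We do not determine the order of $T_r$ at the Bayesian temperature for smaller $n$.

Theorem \ref{thm:warm} says exactly which thresholds recover the rank. Put $\hat r(a)=\#\{j:\hat\gamma_j>a/n\}$.

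\begin{cor}\label{cor:rank}
Assume that $2\kappa\sigma^2<1$. The following posterior laws converge weakly, in probability.
\begin{enumerate}
\item[(i)] The law of $nT_r$ converges to the exponential law with rate $\theta$. The law of $(\hat\gamma_{r+j}/T_r)_{j\ge1}$ converges to the Poisson--Dirichlet law with parameter $1$.
\item[(ii)] For fixed $a>0$, the law of $\hat r(a)-r$ converges to the Poisson law with mean $\int_a^\infty x^{-1}e^{-\theta x}\dd x$.
\end{enumerate}
Moreover, if $a_n\to\infty$ and $a_n=o(n)$, then $\hat r(a_n)=r$ with posterior probability tending to one.
\end{cor}

This strong shrinkage also acts on small eigenvalues that are really present.

\begin{cor}\label{cor:erase}
Assume that $2\kappa\sigma^2<1$. Let $v\in\ker B^\star$ be a unit vector and let $nt_n=o(\min(d,\sqrt n))$. The conclusion of Theorem \ref{thm:warm} remains true, with the same $r$, if the data are generated with the matrix $\sqrt{1-t_n}\,B^\star+\sqrt{t_n}\,vv^\top$ in place of $B^\star$. In particular, if $nt_n\to\infty$, an equal-tailed credible interval of fixed level for the $(r+1)$-th eigenvalue has coverage tending to zero.
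\end{cor}

\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large, and ``w.h.p.'' means with probability tending to one over the data. We write $|\cdot|$ for the Euclidean norm and $\mathbb S^k$ for the symmetric $k\times k$ matrices with the Frobenius norm. Replacing $X$ by its symmetric part makes it a standard Gaussian vector in $\mathbb S^d$. Put
\[
N=d-r,\qquad m_n=(d+n^{1/5})\log n,\qquad \alpha=2\kappa\sigma\sqrt I ,
\]
so that $\theta=\kappa I-\alpha^2/2$. With $\Delta_i=f(\langle X_i,B\rangle)-f^\star(\langle X_i,B^\star\rangle)$, let
\[
\ell(B,f)=\sum_{i=1}^n(2\epsilon_i\Delta_i-\Delta_i^2),\qquad Z(\mathcal E)=\int_{\mathcal E}e^{\kappa\ell}\dd\pi .
\]
The posterior is proportional to $e^{\kappa\ell}\pi$. Integrating out the noise gives $\E e^{a\ell}=(\E e^{-a(1-2a\sigma^2)\Delta_1^2})^n$. Since $\Delta_1$ is bounded,
\begin{equation}\label{moment}
\E e^{a\ell}\le e^{\Xi_an\cR}\quad(a>0),\qquad \E e^{a\ell}\le e^{-c_an\cR}\quad(0<2a\sigma^2<1).
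\end{equation}

\noindent\emph{Coordinates for the prior.} Fix a $d\times N$ matrix $K_\star$ whose columns are an orthonormal basis of $\ker B^\star$. For each positive semidefinite $A$ of rank $r$, choose such a basis $K_A$ of $\ker A$, measurably and so that
\begin{equation}\label{frame}
\|K_A-K_\star\|_F\le(4/b)\|A-B^\star\|_F\qquad\text{whenever }\|A-B^\star\|_F\le b/4 .
\end{equation}
To do so, let $P$ be the projector on $\ker A$. Then $\|K_\star-PK_\star\|_F\le(2/b)\|AK_\star\|_F\le(2/b)\|A-B^\star\|_F$. Take for $K_A$ the polar factor of $PK_\star$, which is the nearest matrix to $PK_\star$ with orthonormal columns.

Let $t=\sum_{j>r}\gamma_j$, let $p=(\gamma_j/t)_{j>r}$, and let $A=\sum_{j\le r}(\gamma_j/(1-t))^{1/2}V_jV_j^\top$, where $V_j$ are the columns of $V$. Then
\begin{equation}\label{coord}
B=\sqrt{1-t}\,A+\sqrt t\,K_ASK_A^\top,\qquad S=Q\diag(\sqrt p)Q^\top .
\end{equation}
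Under $\pi$, the variables $f,A,t,p,Q$ are independent. The matrix $Q$ is Haar in $O(N)$, the vector $p$ is Dirichlet with $N$ parameters $1/d$, and $t$ has density proportional to $t^{-r/d}(1-t)^{r/d-1}$. We denote the law of $p$ by $\mathrm{Dir}$ and put $\tau=\tr S=\sum_j\sqrt{p_j}$. The estimates on the prior that we need are collected in Lemma \ref{lem:prior} below.

By exchangeability, conditioning on $\cO=\{\min_{j\le r}\gamma_j>\max_{j>r}\gamma_j\}$ does not change the law of $B$. We may therefore take $\post(\cdot)=Z(\cdot\cap\cO)/Z(\cO)$. On $\cO$ we have $T_r=t$, and the superfluous squared eigenvalues are the $tp_j$. We shall work on the product sets
\[
\cV_\delta=\{\|f-f^\star\|_2\le\delta,\ \|A-B^\star\|_F\le\delta,\ t\le\delta^2\}.
\]

\noindent\emph{The noise matrix.} Put $z_i^\star=\langle X_i,B^\star\rangle$, $w_i^\star=\epsilon_if^{\star\prime}(z_i^\star)$ and $M^\star=\sum_iw_i^\star X_i$. The matrices $K_\star^\top X_iK_\star$ are independent of $w^\star$. Hence
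\[
K_\star^\top M^\star K_\star=|w^\star|\,W ,
\]
where $W$ is standard Gaussian in $\mathbb S^N$ and independent of $w^\star$. (If $w^\star=0$, take $W=K_\star^\top X_1K_\star$.) Also $|w^\star|=\sigma\sqrt{nI}+O_{\Prob}(1)$. Finally, with $\E_Q$ the average over $Q$ alone, define
\[
J(a,p)=\E_Q\exp\big(a\langle W,S\rangle-a^2/2\big).
\]

We begin with three lemmas.

\begin{lem}\label{lem:haar}
For every $p$ and every $F\in\mathbb S^N$,
\begin{equation}\label{haar}
\log\E_Qe^{\langle F,S\rangle}\le\frac{\tau\tr F}{N}+\frac{\Xi\|F\|_{\op}^2}{N}.
\end{equation}
Moreover $\E J(a,p)=1$ and $\E J(a,p)^2=\E e^{a^2\langle S,S'\rangle}$, where $S'$ is an independent copy of $S$ given $p$. If $2a^2\tau^2<N$, then
\begin{equation}\label{second}
\E J(a,p)^2\le(1-2a^2\tau^2/N)^{-1/2}.
\end{equation}
\end{lem}

\begin{proof}
The law of $S$ is the same if $Q$ is Haar in $SO(N)$. On this group, a function $\Phi$ which is $L$-Lipschitz for the Frobenius norm satisfies $\log\E e^{\Phi-\E\Phi}\le\Xi L^2/N$; see \cite[Chapter 5]{meckes}. The function $Q\mapsto\langle F,S\rangle$ has mean $\tau\tr F/N$, and it is $2\|F\|_{\op}$-Lipschitz because $\|S\|_F=1$. This gives \eqref{haar}.

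The two identities follow by integrating over $W$. Next, $\langle S,S'\rangle$ has the law of $\sum_{j,k}\sqrt{p_jp_k}\,Q_{jk}^2$, and the weights sum to $\tau^2$. Jensen's inequality gives $\E J^2\le\E\exp(a^2\tau^2Q_{11}^2)$. The even moments of $Q_{11}$ are at most those of $\mathcal N(0,1/N)$, which proves \eqref{second}.
\end{proof}

\begin{lem}\label{lem:local}
\begin{enumerate}
\item[(i)] We have $T_r\le\|B-B^\star\|_F^2\le\Xi\cR$. For small $\delta$,
\[
\cO\cap\{\cR\le c\delta^2\}\subset\cV_\delta\subset\cO\cap\{\cR\le\Xi\delta^2\}.
\]
\item[(ii)] If $n\delta^2\ge m_n$, then $Z(\cV_\delta)\ge e^{-\Xi m_n}$ w.h.p.
\item[(iii)] With posterior probability tending to one, $n\cR\le\Xi(d^2+m_n)$. If $\theta>0$, the same is true of $n\cR\le\Xi m_n$.
\item[(iv)] If $k\ge1$ and $x\ge(kd+n^{1/5})\log n$, then $Z(nT_k\le x)\le e^{\Xi x}$ w.h.p.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Both matrices are positive semidefinite, so $\varrho=\langle B,B^\star\rangle\in[0,1]$. Let $a_k,a_k^\star$ be the coefficients of $f,f^\star$ in the orthonormal Hermite basis. Then
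\[
\cR=\sum_{k\ge0}(a_k-\varrho^ka_k^\star)^2+\sum_{k\ge1}(1-\varrho^{2k})a_k^{\star2}
\ge(1-\varrho)\sum_{k\ge1}a_k^{\star2}=c\|B-B^\star\|_F^2 .
\]
The inclusions follow from this bound, from $\|A-B\|_F^2\le2t$, and from $|\sqrt{\cR}-\|f-f^\star\|_2|\le\Xi\|B-B^\star\|_F$. We also use that, on $\cV_\delta$, the nonzero eigenvalues of $A$ are at least $b-\delta$.

(ii) Let $\mathcal U_0$ be as in Lemma \ref{lem:prior}. The event $\mathcal U_0\cap\{t\le1/n\}$ is contained in $\cV_\delta$ and has prior mass at least $e^{-\Xi m_n}$. On it, $n\cR\le\Xi m_n$. The prior average of $\ell$ over this event is a sum of independent terms, with mean at least $-\Xi m_n$ and variance at most $\Xi m_n$. Apply the inequalities of Jensen and Chebyshev.

(iii) and (iv). By (i) and (ii), $Z(\cO)\ge e^{-\Xi m_n}$ w.h.p. If $\theta>0$, then \eqref{moment} gives $\E Z(n\cR>Lm_n)\le e^{-cLm_n}$. A large constant $L$ proves the second claim of (iii).

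For general $\kappa$ we use a covering argument. Suppose that the regression functions of a set $\mathcal E$ of parameters are covered by $e^{H}$ balls of radius $\zeta$ in $L_2(\Prob_X)$. Suppose that the centres are bounded by $C+1$ and lie at distance at least $\varrho\ge0$ from the true regression function. Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ is the difference between the nearest centre and the truth. Since $\Delta^2\ge\Delta'^2/2-\Delta''^2$, we have $\ell\le\ell'+\ell''$, where
\[
\ell'=\sum_i(2\epsilon_i\Delta_i'-\Delta_i'^2/2),\qquad \ell''=\sum_i(2\epsilon_i\Delta_i''+\Delta_i''^2).
\]
As in \eqref{moment}, $\E e^{\ell'/(8\sigma^2)}\le e^{-cn\varrho^2}$ and $\E e^{\kappa\ell''}\le e^{\Xi n\zeta^2}$. Use a union bound for $\ell'$ and Markov's inequality for $\int_{\mathcal E}e^{\kappa\ell''}\dd\pi$. With probability at least $1-2e^{-x}$,
\begin{equation}\label{net}
\log Z(\mathcal E)\le\Xi(H+x+n\zeta^2)-cn\varrho^2 .
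\end{equation}
The class $\mathcal F(C+1)$ lies in a periodic $C^2$ ball, so its entropy in the supremum norm at scale $\zeta$ is at most $\Xi\zeta^{-1/2}$. The matrices of rank at most $k$ and norm at most $1$ have entropy at most $\Xi kd\log n$ at scale $1/n$. Thus $\{nT_k\le x\}$ has a covering with $n\zeta^2\le\Xi x$ and $H\le\Xi x$. Inequality \eqref{net} with $\varrho=0$ proves (iv).

Now take $\mathcal E=\{\varrho^2\le\cR<4\varrho^2\}$, with $n\varrho^2\ge L(d^2+m_n)$. On this set $\|B-B^\star\|_F\le\Xi\varrho$. For fixed $\beta>0$, it therefore has a covering centred in $\mathcal E$ with $\zeta=\beta\varrho$ and $H\le\Xi_\beta(d^2+n^{1/5})$. Take $x=\beta n\varrho^2$, with $\beta$ small and then $L$ large. Inequality \eqref{net} gives $Z(\mathcal E)\le e^{-cn\varrho^2}$. Summing over dyadic values of $\varrho$ proves the first claim of (iii).
\end{proof}

The next lemma is the main step. It eliminates the link and the leading part of the matrix.

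\begin{lem}\label{lem:main}
Let $\delta=\delta_n$ satisfy $u:=n\delta^2\ge m_n$ and $\eta:=(n\delta^3/d)^{1/2}\to0$. Put $q=1+\eta$ and
\begin{align*}
G_+(s,p)&=J(q\alpha\sqrt s,p)^{1/q}\exp\big(-\theta s+\Xi\eta(s+\tau^2)\big),\\
G_-(s,p)&=J(\alpha\sqrt s/q,p)^{q}\exp\big(-\theta s-\Xi\eta(s+\tau^2)\big).
\end{align*}
For a suitable $\Xi$, there is a data-dependent function $G$ with $G_-\le G\le G_+$ and the following property. The total variation distance between the law of $(nt,p)$ under $\post(\cdot\mid\cV_\delta)$ and the probability measure proportional to
\[
G(s,p)\,\mathbf 1_{\{0<s\le u\}}\,s^{-r/d}\,\dd s\,\mathrm{Dir}(\dd p)
\]
tends to zero in probability.
\end{lem}

\begin{proof}
Note that $\eta^2=\delta u/d\ge\delta\log n$. In particular $\delta\to0$ and $\sqrt\delta\le\eta$.

\medskip\noindent\emph{Step 1: an exact decomposition.} Fix a parameter in $\cV_\delta$, and put $s=nt$ and
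\[
z_i=\langle X_i,A\rangle,\qquad \xi_i=\langle X_i,K_ASK_A^\top\rangle,\qquad e_i=Y_i-f(z_i),\qquad w_i=e_if'(z_i).
\]
The variables $z_i$ and $\xi_i$ are independent standard Gaussians. By Taylor's formula,
\begin{equation}\label{taylor}
H_i:=f(\sqrt{1-t}\,z_i+\sqrt t\,\xi_i)-f(z_i)=\sqrt t\,f'(z_i)\xi_i+t\zeta_i ,
\end{equation}
with $|\zeta_i|\le\Xi(1+z_i^2+\xi_i^2)$ and $H_i^2\le\Xi t(z_i^2+\xi_i^2)$. We have $\ell(B,f)-\ell(A,f)=\sum_i(2e_iH_i-H_i^2)$. With $M=\sum_iw_iX_i$, this reads
\begin{equation}\label{exact}
\kappa\ell(B,f)=\kappa\ell(A,f)+\sqrt s\,\langle\alpha W+F,S\rangle-\kappa Is+\omega s ,
\end{equation}
where
\[
F=\frac{2\kappa}{\sqrt n}\big(K_A^\top MK_A-\sigma\sqrt{nI}\,W\big),\qquad
\omega=\kappa I+\frac\kappa s\sum_i(2te_i\zeta_i-H_i^2).
\]
The matrix $F$ depends on the parameter only through $(A,f)$.

Let $\Omega$ be the event on which
\begin{gather}
\Big|\sum_i\epsilon_i\Big|\le n\delta,\qquad \sum_i\epsilon_i^2\le2\sigma^2n,\qquad \max_i\epsilon_i^2\le4\sigma^2\log n,\label{noise}\\
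\big||w^\star|-\sigma\sqrt{nI}\big|\le\delta\sqrt n,\quad \|W\|_{\op}\le\Xi\sqrt d,\quad |\tr W|\le d,\quad \|M^\star\|_{\op}\le\Xi\sqrt{nd}.\notag
\end{gather}
It does not depend on the parameter, and $\Prob(\Omega)\to1$. For the last bound, the component of $M^\star$ along $B^\star$ is $\sum_iw_i^\star z_i^\star=O_{\Prob}(\sqrt n)$, and the rest is $|w^\star|$ times a projected standard Gaussian matrix.

Fix $L\ge1$ and put $x=Lu$. In Steps 2 and 3 we show that, for each fixed parameter in $\cV_\delta$, the bounds
\begin{equation}\label{good}
|\omega|\le\Xi_L\eta,\qquad \|F\|_{\op}+|\tr F|/\sqrt d\le\Xi_L\eta\sqrt d
\end{equation}
hold on $\Omega$, outside an event of probability at most $\Xi e^{-x}$. We argue conditionally on a noise vector satisfying \eqref{noise}.

\medskip\noindent\emph{Step 2: control of $\omega$.} For $g=f-f^\star$, Gaussian integration by parts gives
\begin{equation}\label{deriv}
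\|g'\|_2^2=\E\big[g(z_1)\big(z_1g'(z_1)-g''(z_1)\big)\big]\le\Xi\delta .
\end{equation}
Hence $\E H_1^2=t(I+O(\sqrt\delta))$ by \eqref{taylor}. The variable $e_i-\epsilon_i=f^\star(z_i^\star)-f(z_i)$ is bounded and has $L_2$ norm at most $\Xi\delta$. Together with the first bound in \eqref{noise}, this shows that the conditional mean of $\omega$ is $O(\sqrt\delta)$.

The terms $2te_i\zeta_i-H_i^2$ are conditionally independent, with sub-exponential norms at most $\Xi t(1+|\epsilon_i|)$. By Bernstein's inequality, with probability at least $1-2e^{-x}$ the deviation of $\omega$ from its mean is at most
\[
\frac\Xi n\big(\sqrt{nx}+x\sqrt{\log n}\big)\le\Xi_L\big(\delta+\delta^2\sqrt{\log n}\big)\le\Xi_L\eta .
\]

\medskip\noindent\emph{Step 3: control of $F$.} Put
\[
y_i=w_i-w_i^\star=\epsilon_i\big(f'(z_i)-f^{\star\prime}(z_i^\star)\big)+(e_i-\epsilon_i)f'(z_i).
\]
The $y_i^2$ are conditionally independent and at most $\Xi\log n$. By \eqref{deriv}, their sum has mean at most $\Xi n\delta$. So, with probability at least $1-e^{-x}$,
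\[
|y|^2\le\Xi(n\delta+x\log n)\le\Xi_Ln\delta .
\]
Write $M-M^\star=\sum_iy_iX_i=M_1+M_2$, where $M_1$ is the projection on the span of $A$ and $B^\star$ in $\mathbb S^d$. Then $\sqrt n\,F/(2\kappa)$ is the sum of
\begin{align*}
E_1&=K_A^\top M_1K_A,& E_2&=K_A^\top M_2K_A,\\
E_3&=K_A^\top M^\star K_A-K_\star^\top M^\star K_\star,& E_4&=\big(|w^\star|-\sigma\sqrt{nI}\big)W .
\end{align*}
We must bound each $\|E_j\|_{\op}+|\tr E_j|/\sqrt d$ by a multiple of $\eta\sqrt{nd}=n\delta^{3/2}$. Such a bound on $\|E_j\|_F$ is enough.

On $\Omega$, the term $E_4$ contributes at most $\Xi\delta\sqrt{nd}$. By \eqref{frame}, also $\|E_3\|_F\le\Xi\delta\sqrt{nd}$.

The vector $y$ depends on the design only through the $z_i$ and $z_i^\star$. Given these, $M_2$ is $|y|$ times a projected standard Gaussian matrix. By Gaussian concentration, with probability at least $1-3e^{-x}$,
\[
\|E_2\|_{\op}+|\tr E_2|/\sqrt d\le\Xi|y|\sqrt{d+x}\le\Xi_Ln\delta^{3/2}.
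\]

If $A=B^\star$, then $E_1=0$. Otherwise, let $A'$ be the normalization of $B^\star-\langle A,B^\star\rangle A$. The norm of the latter matrix is at least $\|A-B^\star\|_F/\sqrt2$. We have $AK_A=0$ and
\[
K_A^\top B^\star K_A=(K_A-K_\star)^\top B^\star(K_A-K_\star).
\]
So \eqref{frame} gives $\|K_A^\top A'K_A\|_F\le\Xi\delta$. Therefore, with probability at least $1-e^{-x}$,
\[
\|E_1\|_F\le\Xi\delta\,|y|\Big(\sum_i\langle X_i,A'\rangle^2\Big)^{1/2}\le\Xi_Ln\delta^{3/2}.
\]
This proves the claim about \eqref{good}.

\medskip\noindent\emph{Step 4: the exceptional parameters.} Let $\tilde\omega$ and $\tilde F$ equal $\omega$ and $F$ when their respective bounds in \eqref{good} hold, and zero otherwise. The matrix $\tilde F$ does not depend on $(t,p,Q)$. By \eqref{haar}, for every real $h$,
\begin{equation}\label{Fterm}
\log\E_Qe^{h\sqrt s\langle\tilde F,S\rangle}\le\Xi_L\big(|h|\eta\tau\sqrt s+h^2\eta^2s\big).
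\end{equation}
Put $\Lambda=e^{\kappa\ell(B,f)}$. Let $\tilde\Lambda$ be the exponential of the right side of \eqref{exact}, with $\tilde\omega,\tilde F$ in place of $\omega,F$. We claim that
\[
\E\int_{\cV_\delta}(\Lambda^2+\tilde\Lambda^2)\dd\pi\le e^{\Xi u}
\]
for large $n$, with $\Xi$ independent of $L$. For $\Lambda$ this is \eqref{moment}. For $\tilde\Lambda$, bound $\tilde\omega s$ by $u$ and separate the terms $\ell(A,f)$, $\langle W,S\rangle$ and $\langle\tilde F,S\rangle$ by H\"older's inequality. The first is handled by \eqref{moment}, and the second is standard Gaussian. The third is handled by \eqref{Fterm} and Lemma \ref{lem:prior}(iii). The constant $\Xi_L$ always comes multiplied by $\eta$, which tends to zero.

We have $\Lambda=\tilde\Lambda$ whenever \eqref{good} holds. By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
\E\Big[\mathbf 1_\Omega\int_{\cV_\delta}|\Lambda-\tilde\Lambda|\dd\pi\Big]\le\Xi e^{(\Xi-L/2)u}.
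\]
Now fix $L$ large. By Lemma \ref{lem:local}(ii), the integral is $o_{\Prob}(Z(\cV_\delta))$. Replacing $\Lambda$ by $\tilde\Lambda$ thus changes $\post(\cdot\mid\cV_\delta)$ by $o_{\Prob}(1)$ in total variation.

\medskip\noindent\emph{Step 5: integration over the eigenvectors.} Put $U=\alpha\sqrt s\langle W,S\rangle$ and $U'=\sqrt s\langle\tilde F,S\rangle$. H\"older's inequality gives
\begin{equation}\label{holder}
\big(\E_Qe^{U/q}\big)^q\big(\E_Qe^{-U'/\eta}\big)^{-\eta}
\le\E_Qe^{U+U'}
\le\big(\E_Qe^{qU}\big)^{1/q}\big(\E_Qe^{qU'/\eta}\big)^{\eta/q}.
\end{equation}
Use \eqref{Fterm}, the bound on $\tilde\omega$, and $\theta=\kappa I-\alpha^2/2$. Note also that $1\le(1-t)^{r/d-1}\le e^{2s/n}$. For every $(A,f)$ we obtain
\[
G_-(s,p)\le(1-t)^{r/d-1}e^{-\kappa\ell(A,f)}\,\E_Q\tilde\Lambda\le G_+(s,p).
\]
Let $G$ be the average of the middle term over the pairs $(A,f)$ allowed in $\cV_\delta$, under the probability measure proportional to $e^{\kappa\ell(A,f)}\dd\pi$. Since $\cV_\delta$ is a product set, this function has the required property.
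\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:warm}}]
Take for $u=n\delta^2$ a large constant multiple of $m_n$. By Lemma \ref{lem:local}, $\post(\cV_\delta)\to1$ in probability. By Assumption $\mathbf D$,
\[
\eta^2=\frac{u^{3/2}}{d\sqrt n}\le\Xi\big(\sqrt{d/n}+n^{-1/5}\big)\log^{3/2}n\longrightarrow0 .
\]
So Lemma \ref{lem:main} applies.

Fix $L$. By \eqref{second}, the two spherical integrals in $G_\pm$ tend to $1$ in $L_2(\Prob)$, uniformly over $s\le L$ and $\tau\le L$. Since $|J^h-1|\le|J^2-1|$ for $0\le h\le2$, it follows that $\E|G(s,p)-e^{-\theta s}|\to0$ uniformly on this set.

For large $n$ and all $(s,p)$, Jensen's inequality and $\E J=1$ give
\[
\E G(s,p)\le\exp(-\theta s/2+\tau^2/32).
\]
By Lemma \ref{lem:prior}(iii), the integral of this bound over $\{s>L\text{ or }\tau>L\}$, against $s^{-r/d}\dd s\,\mathrm{Dir}(\dd p)$, tends to zero as $L\to\infty$, uniformly in $d\ge2r$. As $u\to\infty$, we conclude that
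\[
\E\iint\big|G(s,p)\mathbf 1_{\{s\le u\}}-e^{-\theta s}\big|\,s^{-r/d}\,\dd s\,\mathrm{Dir}(\dd p)\longrightarrow0 .
\]
The integral of $e^{-\theta s}s^{-r/d}$ tends to $1/\theta$. Hence the posterior law of $(nt,p)$ is within $o_{\Prob}(1)$, in total variation, of the product of $\mathrm{Dir}$ and the gamma law with shape $N/d$ and rate $\theta$. Under this product law, the variables $ntp_j$ are independent gamma variables with shape $1/d$ and rate $\theta$. Sorting them proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cold}(a)}]
Take for $u=n\delta^2$ a large constant multiple of $d^2+m_n$. Again $\post(\cV_\delta)\to1$ in probability. Since $d\le n^{1/9}$, we have $u\le\Xi n^{2/9}$, and so
\[
(\eta d)^2=d\,u^{3/2}/\sqrt n\le\Xi n^{-1/18}\longrightarrow0 .
\]
Apply Lemma \ref{lem:main} with $\theta=0$ and put $s=dy$. Up to a constant factor, the reference measure becomes $\mu(\dd y,\dd p)=y^{-r/d}\dd y\,\mathrm{Dir}(\dd p)$. Let $L$ be large and fixed.

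\medskip\noindent\emph{Small values of $y$.} By $\E J=1$ and Lemma \ref{lem:prior}(iii), $\E\int_{y<1/L}G_+\dd\mu\le\Xi/L$ for large $n$.

\medskip\noindent\emph{Large values of $y$.} Let $N'=N(N+1)/2$ and $\mathcal T=\{\|W\|_F^2\le N'+\sqrt L\,d\}$. Chebyshev's inequality gives $\Prob(\mathcal T^c)\le2/L$. The variable $J(a,p)$ is the likelihood ratio of $W+aS$ with respect to $W$. Moreover $\chi=\|W+aS\|_F^2$ is a noncentral chi-square variable, which satisfies \cite[Lemma 8.1]{birge}
\[
\Prob(\chi\le N'+a^2-z)\le\exp\big(-z^2/(4N'+8a^2)\big),\qquad z>0 .
\]
Take $a^2=q^2\alpha^2dy$ and $z=a^2/2$. For $y>L$ this gives
\[
\E[J(a,p)\mathbf 1_{\mathcal T}]=\Prob(\chi\le N'+\sqrt L\,d)\le e^{-cy}.
\]
Since $\eta d\to0$, Jensen's inequality yields $\E[\mathbf 1_{\mathcal T}\int_{y>L}G_+\dd\mu]\le\Xi e^{-cL}$.

\medskip\noindent\emph{The normalizing constant.} By Lemma \ref{lem:prior}(iii), there is a constant $\tau_0$ with $\mathrm{Dir}(\tau\le\tau_0)\ge1/2$. The set $\{y\le L^{-1/2},\ \tau\le\tau_0\}$ has $\mu$-measure at least $L^{-1/2}/2$. At each of its points, \eqref{second} and Chebyshev's inequality give $\Prob(J(\alpha\sqrt s/q,p)<1/2)\le\Xi L^{-1/2}$. By Markov's inequality, with probability at least $1-\Xi L^{-1/2}$ we have $G_-\ge1/8$ on half of this set. In that case the normalizing constant is at least $L^{-1/2}/32$.

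Together, the three estimates give $\limsup_n\E\,\post(nT_r\notin[d/L,Ld])\le\Xi L^{-1/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cold}(b)}]
Here $\theta<0$ and $m_n=o(D)$. The upper bounds follow from Lemma \ref{lem:local}(i) and (iii), and from the boundedness of $\cR$. For the lower bounds it suffices to find $c_0>0$ such that
\begin{equation}\label{large}
Z(\cO)\ge e^{c_0D}\quad\text{w.h.p.}
\end{equation}
Indeed, Lemma \ref{lem:local}(iv) with $x=2cD$ then gives $\post(nT_k\le2cD)\to0$ for small $c$. We have $k\ge r$ for large $n$, and Lemma \ref{lem:local}(i) transfers the bound to $\cR$.

We choose a small constant $\beta>0$, and then a constant $\beta'>0$ which is small in terms of $\beta$. Put $s_0=\beta'D$, $t_0=s_0/n$ and $m=\lceil\beta N\rceil$. Let $p^0$ have $m$ coordinates equal to $1/m$ and the others equal to zero. Let $\pi_0$ be the prior conditioned on
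\[
\mathcal U_0\cap\{t_0\le t\le t_0+n^{-2}\}\cap\big\{|\sqrt p-\sqrt{p^0}|\le1/n\big\}.
\]
This event is contained in $\cO$. It has prior mass at least $e^{-\Xi m_n}$ by Lemma \ref{lem:prior}, and $Q$ remains Haar under $\pi_0$.

Put $S_0=Q\diag(\sqrt{p^0})Q^\top$ and $\xi_i=\langle X_i,K_\star S_0K_\star^\top\rangle$. By \eqref{frame} and \eqref{coord}, under $\pi_0$ the matrix $B$ is within $\Xi/n$ of $\sqrt{1-t_0}\,B^\star+\sqrt{t_0}\,K_\star S_0K_\star^\top$. Also $\|f-f^\star\|_\infty^2\le\Xi n^{-4/5}=o(t_0)$. So \eqref{taylor} gives
\[
\Delta_i=\sqrt{t_0}\,f^{\star\prime}(z_i^\star)\xi_i+\varsigma_i,\qquad \E\varsigma_i^2\le\Xi t_0^2+o(t_0).
\]
Both $\Delta_i$ and $\varsigma_i$ have sub-Gaussian norm at most $\Xi\sqrt{t_0}$. Write $\kappa\ell=U+U'$, where
\[
U=2\kappa\sqrt{t_0}\,|w^\star|\langle W,S_0\rangle,\qquad U'=\kappa\sum_i(2\epsilon_i\varsigma_i-\Delta_i^2).
\]
As in \eqref{holder},
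\begin{equation}\label{reverse}
\log Z(\cO)\ge-\Xi m_n+(1+\beta)\log\int e^{U/(1+\beta)}\dd\pi_0-\beta\log\int e^{-U'/\beta}\dd\pi_0 .
\end{equation}

\medskip\noindent\emph{Control of $U'$.} Put $h=\kappa/\beta$. Integrate out the noise, and use $e^v\le1+v+v^2e^v$ for $v\ge0$. As $t_0\le\beta'$ is small,
\[
\E e^{-U'/\beta}=\big(\E e^{h\Delta_1^2+2h^2\sigma^2\varsigma_1^2}\big)^n\le\exp\big(hs_0(I+\Xi_\beta\sqrt{t_0}+o(1))\big).
\]
Take $\beta'$ so small that $\Xi_\beta\sqrt{\beta'}\le\beta/2$. By Markov's inequality, w.h.p.,
\begin{equation}\label{Uprime}
\beta\log\int e^{-U'/\beta}\dd\pi_0\le\kappa s_0(I+\beta).
\end{equation}

\medskip\noindent\emph{Control of $U$.} Condition on $w^\star$, and put $a=2\kappa\sqrt{t_0}\,|w^\star|/(1+\beta)$. Then $(1+\beta)^2a^2=\alpha^2s_0(1+o_{\Prob}(1))$ and
\[
\log\int e^{U/(1+\beta)}\dd\pi_0=a^2/2+\log J(a,p^0).
\]
We have $\tr S_0=\sqrt m$ and $\|S_0\|_{\op}=m^{-1/2}$. Apply \eqref{haar} with $F=a^2S_0'$, where $S_0'$ is an independent copy of $S_0$. Since $a^2\le\Xi\beta'd^2$ w.h.p., for small $\beta'$ we get
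\[
\log\E J(a,p^0)^2\le\frac{a^2m}{N}+\frac{\Xi a^4}{mN}\le3\beta a^2 .
\]
The Paley--Zygmund inequality now gives $\Prob(J\ge1/2)\ge e^{-3\beta a^2}/4$. We strengthen this by concentration, a device that goes back to Frieze \cite{frieze}. The function $\log J$ is $a$-Lipschitz in $W$, so it exceeds its mean by $z$ with probability at most $e^{-z^2/(2a^2)}$. Comparing the two bounds,
\[
\E\log J\ge-\log2-a\sqrt{6\beta a^2+2\log4}.
\]
The variance of $\log J$ is at most $a^2$, and $a\to\infty$. Hence $\log J(a,p^0)\ge-3\sqrt\beta\,a^2$ w.h.p.

Insert this bound and \eqref{Uprime} in \eqref{reverse}. We obtain, w.h.p.,
\[
\log Z(\cO)\ge s_0\big(\alpha^2/2-\kappa I-\Xi\sqrt\beta\big)-\Xi m_n=s_0\big(|\theta|-\Xi\sqrt\beta\big)-o(D).
\]
For small $\beta$ this is \eqref{large}.
\end{proof}

\begin{lem}\label{lem:prior}
\begin{enumerate}
\item[(i)] The event $\mathcal U_0=\{\|f-f^\star\|_\infty\le(C+1)n^{-2/5},\ \|A-B^\star\|_F\le1/n\}$ has prior mass at least $e^{-\Xi m_n}$.
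\item[(ii)] The density of $t$ is at least $1/(2d)$ on $(0,1)$. For every probability vector $p^0$, we have $\mathrm{Dir}(|\sqrt p-\sqrt{p^0}|\le1/n)\ge e^{-\Xi d\log n}$.
\item[(iii)] We have $\int e^{\tau^2/16}\,\mathrm{Dir}(\dd p)\le\Xi$, uniformly in $d\ge2r$.
\end{enumerate}
\end{lem}

\begin{proof}
(ii) The density of $t$ is at least $1/(\Gamma(r/d)\Gamma(1-r/d))$. By the reflection formula, this is at least $1/(2d)$ when $d\ge2r$.

The Dirichlet law with $k\le d$ parameters $1/d$ has density at least $\Gamma(k/d)/\Gamma(1/d)^k\ge d^{-k}$. Shrink the simplex towards $p^0$ by a factor $\zeta$. The resulting set has volume $\zeta^{k-1}/(k-1)!$, and on it
\[
|\sqrt p-\sqrt{p^0}|^2\le\sum_j|p_j-p_j^0|\le2\zeta .
\]
Take $\zeta$ of order $n^{-2}$ and recall that $d\le n$.

(i) The same bound with $k=r$ applies to the eigenvalues of $A$. The manifold of orthonormal $r$-frames is covered by $(\Xi n)^{rd}$ balls of radius $1/(3n)$ centred on it, and all such balls have the same Haar measure. Hence $\pi(\|A-B^\star\|_F\le1/n)\ge e^{-\Xi d\log n}$.

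For the link, take $M=\lceil n^{1/5}\rceil$. Truncating $f^\star=\sum_j\beta_j^\star\varphi_j$ after $M$ terms changes it by at most $CM^{-2}$. The set $\{\sum_{j\le M}j|\beta_j-\beta_j^\star|\le M^{-2}\}$ lies in the support of the prior. Its mass is at least $10^{-M}((C+1)M^2)^{-M}\ge e^{-\Xi n^{1/5}\log n}$.

(iii) Let $g_1,\dots,g_N$ be independent gamma variables with shape $1/d$ and rate $1$, and let $g$ be their sum. We may take $p_j=g_j/g$, and then $p$ is independent of $g$. We have
\[
\E e^{\sqrt{g_1}}=1+\frac1{\Gamma(1/d)}\int_0^\infty(e^{\sqrt x}-1)x^{1/d-1}e^{-x}\dd x\le1+\frac\Xi d .
\]
Since $\tau\sqrt g=\sum_j\sqrt{g_j}$, it follows that $\E e^{\tau\sqrt g}\le\Xi$, and so $\E\tau^{2k}\,\E g^k\le\Xi(2k)!$. On the other hand, $\E g^k=\prod_{l=0}^{k-1}(l+N/d)\ge2^{-k}k!$. Thus $\E\tau^{2k}\le\Xi\,8^kk!$, and summing the exponential series completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:rank}}]
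By Lemma \ref{lem:local}, $\hat\gamma_r\ge b^2/2$ with posterior probability tending to one. By Theorem \ref{thm:warm}, it remains to consider $N$ independent gamma variables with shape $1/d$ and rate $\theta$. Their sum is gamma with shape $N/d\to1$. Their ranked proportions converge to the Poisson--Dirichlet law with parameter $1$, by Kingman's construction of that law \cite{kingman}. Finally, since $\Gamma(1/d)\sim d$, each of them exceeds $a$ with probability $(1+o(1))d^{-1}\int_a^\infty x^{-1}e^{-\theta x}\dd x$. This gives the Poisson limit. The last claim follows from the tightness of $nT_r$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:erase}}]
The posterior law of $\hat\gamma$ is unchanged when all the $X_i$ are conjugated by one orthogonal matrix. Its sampling distribution is therefore the same for every unit vector $v\in\ker B^\star$, and we may draw $v$ uniformly. It suffices to show that the resulting mixture is within $o(1)$, in total variation, of the law of the data under $B^\star$.

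Let $H_v$ be the increment \eqref{taylor} for $(A,f)=(B^\star,f^\star)$, $t=t_n$ and $\xi=\langle X,vv^\top\rangle$. The likelihood ratio of the mixture has second moment
\[
\E_{v,v'}\big(\E e^{H_vH_{v'}/\sigma^2}\big)^n ,
\]
where $v'$ is an independent copy of $v$.

Given $z=\langle X,B^\star\rangle$, the variables $H_v$ and $H_{v'}$ are the same function of two standard Gaussians with correlation $\langle v,v'\rangle^2$. This function has variance at most $\Xi t_n$, and its mean is at most $\Xi t_n(1+z^2)$ in absolute value. Its Hermite expansion gives $\E H_vH_{v'}\le\Xi(t_n\langle v,v'\rangle^2+t_n^2)$. Moreover, the increments are bounded and $\E H_v^2H_{v'}^2\le\Xi t_n^2$. The second moment is thus at most
\[
e^{\Xi nt_n^2}\,\E_{v,v'}e^{\Xi nt_n\langle v,v'\rangle^2}\le e^{\Xi nt_n^2}(1-\Xi nt_n/N)^{-1/2}\longrightarrow1 .
\]
This proves the first claim. Every fixed posterior quantile of $n\hat\gamma_{r+1}$ is then bounded in probability, while the true value is $nt_n$. The second claim follows.
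\end{proof}

\end{document}
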